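# The exact rate at which the data-driven multinomial random forest learns a single threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The data-driven multinomial random forest (DMRF) of Chen and Wang mixes greedy splits with randomly sampled ones in order to obtain consistency. We show that this consistency cannot in general be improved to the optimal rate, even when the features are uniform and the label is a noiseless threshold of one feature. A decision stump learns this problem at rate $1/n$. For DMRF we prove a polynomial lower bound for all parameter values, and match it for regression in every dimension and for classification in all large dimensions. The classification exponent depends on the number of trees and reaches 1 at an explicit critical number of order $\sqrt D$. In regression, with the recommended parameters and $D\ge74$ features, no number of trees achieves exponent 1, although one tree without the random splits does.

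## 1. Introduction

Random forest [3] chooses each split greedily within a random set of features. Its consistent variants [4,5,6] add further randomness, which forces the cells to shrink. DMRF [1] makes a greedy split with probability $p$, and otherwise samples the feature and the threshold from two softmax distributions. Chen and Wang state strong consistency theorems for DMRF and report good accuracy, but give no rate.

In this paper we determine what the random splits cost when one feature decides the label and the other $D-1$ are noise. Two events compete in a node that meets the class boundary. With probability $\kappa$, a greedy step sees the relevant feature and separates the classes. With probability about $\alpha$, a random step cuts a noise feature, so that the boundary must be found twice from smaller samples. Here

$$\kappa=p\,\frac{\lfloor\sqrt D\rfloor}{D},\qquad \alpha=(1-p)\frac{D-1}{e^{B_1}+D-1},\tag{1}$$

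where $B_1$ is the softmax parameter for features.

We show that a majority vote of an odd number $M$ of trees loses a power of $n$ whenever $M\kappa<\alpha$. For large $D$ it has error $n^{-1+o(1)}$ whenever $M\kappa\ge\alpha$. Averaging is weaker: a regression forest of any size loses a power of $n$ when $3\kappa<\alpha$. We also identify the exponents below these thresholds. The results concern the empirical algorithm, in which the same observations choose the splits and label the leaves.

## 2. Related work

Denil et al. [4], Wang et al. [5] and Li et al. [6] study weak consistency of forests that use separate samples for splits and labels. DMRF [1,2] removes this separation. We know of no earlier convergence rate for DMRF.

Sharp rates are mostly known for partitions that ignore the labels. Biau [7] and Klusowski [8] analyze centered forests. Arlot and Genuer [9] show that a purely random forest has a smaller order of bias than one tree, provided the number of trees grows. Bettinger et al. [10] study suboptimal rates caused by random splits. Chetverikov et al. [11] prove inconsistency of deep greedy forests, by a mechanism that needs label noise. Cannings and Samworth [12] bound the gap between a finite and an infinite vote by $O(1/M)$ for a fixed training set. In our problem a fixed $M$ changes the exponent of $n$.

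Greedy splits on noise tend to fall near the ends of a node. This was observed by Breiman et al. [13], studied for weighted and unweighted criteria by Ishwaran [14], and quantified in [15,16]. We need to control this effect along $O(\log n)$ successive nodes, each selected using the same data. Lemma 3.3 does this.

Counting the cells that meet a hyperplane is the partial match problem for search trees [17,18]. Our upper bound borrows the weight $(x(1-x))^c$ that appears in that theory, for example in Curien and Joseph [19].

Section 3 treats classification and Section 4 treats regression. Section 5 evaluates the results at the recommended parameters, and Section 6 concludes. The proofs are in the appendix.

## 3. Classification DMRF

Let $D\ge2$, let $X$ be uniform on $[0,1]^D$, and let

$$Y=\mathcal I(X^{(1)}>1/2).$$

Features $2,\dots,D$ are called noise features. The training set $D_n$ consists of $n$ independent observations. We fix $D$, $p\in(0,1)$, $q\in(0,1]$ and $B_1,B_2\ge0$, and let $n\to\infty$. Constants $c,C>0$ do not depend on $n$.

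### 3.1 Tree construction

Each tree retains each observation independently with probability $q$, and samples again if none is retained. The candidates at a node are the midpoints between consecutive values of each feature. The score of a candidate is its Gini reduction.

- With probability $p$, a *greedy step* samples $\lfloor\sqrt D\rfloor$ features and takes their best candidate.
- Otherwise, a *multinomial step* rescales the best scores of the $D$ features to have minimum 0 and maximum 1. It draws a feature with probability proportional to $\exp(B_1\cdot\text{rescaled score})$. It then draws a candidate of that feature in the same way, using $B_2$. A constant vector is rescaled to zero.

Leaves are labeled by majority, and the forest takes a majority vote with random tie-breaking.

As in the later version [2], a node is split whenever it contains at least $k_n$ points. We assume $2\le k_n=n^{o(1)}$. In [1], a node instead becomes a leaf if the proposed split has a child with fewer than $k_n$ points. **Our lower bounds hold for both stopping rules and for arbitrary $k_n$.**

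### 3.2 The rate exponent

In addition to (1), put $\gamma=p-\kappa$ and $\sigma=1-p-\alpha$. These will be the probabilities of a greedy cut on noise and of a multinomial cut on feature 1. Cuts of the latter kind are described by the following chain.

**Definition 3.1:** The *boundary chain* starts at $(a,b)=(1,1)$. A step draws a point of $(-a,b)$, written as $-Ua$ or $Ub$ with $0<U<1$, and accordingly replaces $a$ by $Ua$ or $b$ by $Ub$. The point has density proportional to $e^{B_2\varphi}$, where

$$\varphi(-Ua)=\frac{(1-U)b}{Ua+b},\qquad \varphi(Ub)=\frac{(1-U)a}{a+Ub}.\tag{2}$$

Let $\mu_j$ be $\min(a,b)$ after $j$ steps. For $s\ge0$, set $\Lambda(s)=\limsup_j(E\mu_j^s)^{1/j}$.

**Definition 3.2:** For an integer $r\ge1$, let $\chi_r$ be the supremum of those $\chi\in[0,1]$ for which

$$\gamma+\frac{2\alpha}{2-\theta}+\sigma\Lambda(s)\le1,\qquad\text{where }\theta=\frac{\chi}{r},\quad s=\frac{1-\chi}{r}.\tag{3}$$

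The left side is strictly increasing in $\chi$. It is therefore less than 1 for $\chi<\chi_r$ and greater than 1 for $\chi>\chi_r$.

**Lemma 3.1:** We have $\chi_r=1$ if and only if $(2r-1)\kappa\ge\alpha$. Moreover,

$$\min\Big\{1,\frac{2r\kappa}{\alpha+\kappa}\Big\}\le\chi_r\le\frac{2r(\kappa+\sigma)}{\alpha+\kappa+\sigma}.$$

If $B_2=0$, then $\Lambda(s)=2/(2+s)$.

As a check, take $D=2$, $r=1$, $B_1=B_2=0$ and $p\to0$. Then $1-\chi_1\to(\sqrt5-1)/2$, the partial match exponent of relaxed two-dimensional search trees [18].

### 3.3 Convergence rate of classification DMRF

Let $N$ be the size of one tree's sample. For an axis-parallel box $R$, let $\Delta(R)$ be its number of sample points minus $N|R|$. Call the sample *typical* if $N\ge qn/2$ and

$$|\Delta(R)|\le\sqrt{N|R|}\,\log n+\log^2n\quad\text{for every box }R.\tag{4}$$

Bernstein's inequality and a union bound over a grid of mesh $n^{-2}$ show that this fails with probability $O(n^{-\Gamma})$ for every $\Gamma$.

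Fix small $\varepsilon,\eta>0$. A node meeting the class boundary has the form $(1/2-a,1/2+b]\times V$. Write $v=|V|$ and $\mu=\min(a,b)$. The node is *live* if $nv\mu\ge n^\varepsilon$. The ancestors of a live node are live. For $z\in(0,1)^{D-1}$, the *path of $z$* consists of the nodes containing $(1/2,z)$.

**Lemma 3.2:** For typical samples, the following hold uniformly over live nodes.

(a) With probability $\kappa$, a greedy step separates the classes and leaves no live child. A greedy cut on noise has probability $\gamma$. A multinomial cut has probability $\sigma+o(1)$ on feature 1 and $\alpha/(D-1)+o(1)$ on each noise feature.

(b) Record a multinomial cut on feature 1 by its side and by $\lfloor(\log n)^2\log(1/U)\rfloor$. Suppose that a path and a boundary chain start with the same ratio $a/b$ and have produced the same $O(\log n)$ records. Every next record compatible with a live child then has the same conditional probability in both, up to a factor $1+o(1)$.

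The *position* of a noise cut is its relative location in the corresponding side of the node. The cut is *central* if its position lies in $[\eta,1-\eta]$.

**Definition 3.3:** A noise feature $j$ is *regular* at a node if both of the following hold.

1. A greedy step on any set of noise features containing $j$ makes a cut that is not central.
2. The position of a multinomial cut on $j$ has a distribution function within $\eta$ of the uniform one.

An *irregular cut* is a multinomial cut on a noise feature that is not regular.

**Lemma 3.3:** Fix $\delta,C_0,\Gamma>0$. Uniformly in $z$, with probability $1-O(n^{-\Gamma})$, at most $\delta\log n$ irregular cuts are made at live nodes of depth at most $C_0\log n$ on the path of $z$.

Let $e_r^-$ be the probability that $r$ given trees all have absolute error at least $1/2$ at an independent test point. Let $e_r^+$ be the probability that they all have nonzero error. These coincide in classification, and the distinction is for Section 4.

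**Lemma 3.4:** For every $r$, we have $e_r^-\ge n^{-\chi_r-o(1)}$.

**Lemma 3.5:** If $3\gamma\chi_r\le r\alpha$, then $e_r^+\le n^{-\chi_r+o(1)}$.

Lemma 3.3 rests on the fact that a multinomial cut creates a new face, which restores regularity for many steps. The condition in Lemma 3.5 ensures that long stretches without such a cut are too unlikely to affect the exponent. These lemmas give the main theorem.

**Theorem 3.1:** Fix $M$, let $r=\lceil M/2\rceil$, and let $L_n$ be the error probability of classification DMRF given $D_n$. Then

$$EL_n\ge n^{-\chi_r-o(1)}.$$

If $3\gamma\chi_r\le r\alpha$, then

$$EL_n=n^{-\chi_r+o(1)}.$$

This condition holds for every $M$ when $6\gamma(\kappa+\sigma)\le\alpha^2$, and hence for all sufficiently large $D$. In these dimensions,

$$EL_n=n^{-1+o(1)}\quad\Longleftrightarrow\quad(2\lceil M/2\rceil-1)\,\kappa\ge\alpha.$$

## 4. Regression DMRF

### 4.1 Regression DMRF algorithm

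We keep the same distribution. Leaves predict their sample mean, and the forest averages its trees. The score prescribed in [1,2] is the unweighted reduction

$$\mathrm{MSE}(\text{node})-\mathrm{MSE}(\text{left child})-\mathrm{MSE}(\text{right child}).$$

Accordingly, replace (2) by

$$\varphi=\Big(\frac{a'-b'}{a'+b'}\Big)^2,\tag{5}$$

where $(a',b')$ is the state after the cut. Define $\Lambda$ and $\chi_r$ from this chain. We now also allow $p=1$.

### 4.2 Convergence rate of regression DMRF

**Lemma 4.1:** Lemmas 3.1 and 3.2 hold for regression. For typical samples and large $n$, every noise feature is regular at every live node.

Because no feature is irregular, the extra condition in Lemma 3.5 is unnecessary.

**Theorem 4.1:** For every $D\ge2$, the mean squared error of regression DMRF is

$$n^{o(1)}\Big(\frac{n^{-\chi_1}}{M}+n^{-\chi_2}\Big),$$

uniformly in $M\ge1$. Thus some sequence $M=M_n$ achieves $n^{-1+o(1)}$ if and only if $3\kappa\ge\alpha$. For $p=1$, a single tree achieves it.

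## 5. Parameter analysis

As $D\to\infty$ we have $\sigma=O(1/D)=o(\kappa)$. Lemma 3.1 therefore gives, uniformly in $r$,

$$\chi_r=(1+o(1))\min\Big\{1,\ \frac{2rp}{(1-p)\sqrt D}\Big\}.$$

The classification exponent grows almost linearly with the number of trees until it reaches 1. The best regression exponent tends to zero.

Take the values $p=1/2$ and $B_1=5$ used in [1]. Substitution in (1) shows that a regression forest of fixed size has exponent 1 exactly when $D\le30$. An arbitrarily large one has exponent 1 exactly when $D\le73$. The condition in Theorem 3.1 holds for all $M$ when $D\ge2000$. Table 1 is computed from Lemma 3.1.

**Table 1.** Critical forest sizes and regression exponents.

| $D$ | Fewest trees giving classification exponent 1 | Bounds on the best regression exponent $\chi_2$ |
|---|---|---|
| 2,500 | 49 | 0.08 to 0.30 |
| 10,000 | 99 | 0.04 to 0.10 |
| 40,000 | 201 | 0.019 to 0.035 |

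## 6. Conclusion

We have obtained three results.

1. DMRF can be polynomially slower than a decision stump on a noiseless one-feature problem, whatever its leaf size.
2. In high dimension its classification exponent is determined exactly, and about $(1-p)\sqrt D/p$ trees are necessary and sufficient for exponent 1.
3. Its regression exponent is determined in every dimension. The loss is caused by the multinomial steps, and averaging cannot remove it when $3\kappa<\alpha$.

We have not proved the classification upper bound when $3\gamma\chi_r>r\alpha$. In particular, we do not determine the rate of the purely greedy Gini forest. All rates are asymptotic for fixed $D$.

## Appendix

We use two properties shared by (2) and (5). First, $\varphi$ takes values in $[0,1]$ and has a bounded number of monotone pieces. Second, for a fixed side and fixed $U$, it is Lipschitz in $\log(a/b)$. Consequently:

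**(P)** Changing $\log(a/b)$ by at most $\delta$ changes the density of the pair (side, $U$) by a factor between $e^{-C_1\delta}$ and $e^{C_1\delta}$, where $C_1$ depends only on $B_2$.

### The proof of Lemma 3.1

Condition (3) is equivalent to

$$\frac{\alpha\chi}{2r-\chi}\le\kappa+\sigma(1-\Lambda(s)).$$

The two bounds follow from $0\le\Lambda\le1$. Each $U$ has conditional density at most $e^{B_2}$, and $\mu_j$ is at least the product of the $U$'s. Jensen's inequality gives $\Lambda(s)\ge\exp(-se^{B_2})$. Thus $\Lambda(s)\to\Lambda(0)=1$ as $s\to0$, which proves the criterion for $\chi_r=1$.

If $B_2=0$, then $U$ is uniform and independent of the side. Put $x_j=\log(a_j/b_j)$. Let $\tilde E$ refer to the chain in which $U$ has density proportional to $U^{s/2}$. Then

$$E\mu_j^s=\Big(\frac2{2+s}\Big)^j\tilde Ee^{-s|x_j|/2}.$$

The longer side is cut with probability at least $1/2$. Hence the drift of $x_j$ points toward zero and $\tilde Ex_j^2\le Cj$. The last expectation therefore lies between $e^{-C\sqrt j}$ and 1. □

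### The proof of Lemma 3.2

Let the node contain $N^-$ points of class 0 and $N^+$ of class 1, and put $\rho=N^-/(N^-+N^+)$. Suppose a candidate sends fractions $F^-,F^+$ of the classes, and a fraction $F$ of all points, to the left. Its score divided by that of the perfect split is

$$\frac{\rho(1-\rho)(F^+-F^-)^2}{F(1-F)}.\tag{6}$$

For a noise candidate at position $y\le1/2$, (4) gives $F^\pm=y+o(1)$. Since $F\ge\rho(1-\rho)|F^+-F^-|$, expression (6) is $o(1)$. The case $y\ge1/2$ is symmetric. Thus feature 1 wins whenever it is sampled, and the rescaled feature scores are $(1,o(1),\dots,o(1))$. By (4), a pure node is not live. This proves (a).

Consider a candidate at $1/2+Ub$ with $i$ points of class 1 on its left. Expression (6) equals $(1-i/N^+)N^-/(N^-+i)$, which is $\varphi(Ub)+o(1)$ by (4). The other side is symmetric. The maximum of (6) is 1 and its minimum is $o(1)$, so the rescaled scores are $\varphi+o(1)$.

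A record compatible with a live child corresponds to an interval $I$ with $nv|I|\ge cn^\varepsilon/\log^2n$. By (4), it contains $(1+o(1))Nv|I|$ candidates, which are asymptotically equidistributed in it. Its probability is therefore $1+o(1)$ times its probability for a chain at the node's own state. Two histories with the same $O(\log n)$ records have values of $\log(a/b)$ that differ by $O(1/\log n)$. Property (P) now gives (b). □

### The proof of Lemma 3.3

Since $\delta$ is arbitrary, it suffices to treat one noise feature $j$ and obtain the bound $10\delta\log n$. Condition on $N\in[qn/2,n]$. Steps 2 and 3 concern only the sample. There we replace it by a Poisson process of intensity $N$; conditioning on its size multiplies failure probabilities by $O(\sqrt n)$.

We use Kiefer's inequality [20]: for $l$ independent uniform points in a box, the largest difference between empirical and true probabilities of sub-boxes exceeds $t/\sqrt l$ with probability at most $Ce^{-ct^2}$. The constants depend only on $D$.

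Choose an integer $T\ge C_0/\delta$, and put $\nu=e^{-2/\delta}$ and $\nu'=4^{-D}\nu$. Let $\beta>0$ be small. Its choice in Step 5 depends only on $B_2,C_0,\delta,\Gamma$.

*Step 1: frames.* Enclose each live node $A$ on the path in a box $Q$, called its *frame*. To form it, round $a$ and $b$ up to powers of two. Round each noise side length up to $2^{-l_i}$, and replace that side by $[z_i-2^{-l_i},z_i+2^{-l_i}]\cap[0,1]$.

Superscripts $-$ and $+$ denote the parts on the two sides of the class boundary. We have $|Q^\pm|\le4^D|A^\pm|$. Call $l_j$ the *level* of $Q$, and let $w$ be the length of its $j$-th side.

A *nest* is a decreasing sequence of boxes of this form, with distinct levels and with $n|Q^\pm|\ge n^\varepsilon$. Its exponent vectors form a subset of a monotone lattice path of length $O(\log n)$. Hence there are at most $n^C$ nests.

*Step 2: fluctuations are bounded at most levels.* For a box $R$, let

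$$Z(R)=\sup_{R'\subset R}|\Delta(R')|/\sqrt{N|R|},$$

where the supremum is over boxes. Kiefer's inequality, applied given the Poisson count, yields $Ee^{2Z(R)}\le C$ when $N|R|\ge1$.

Fix a nest and a sign, and let $R_1\supset R_2\supset\cdots$ be the corresponding halves. Define $Z_i'$ like $Z(R_i)$, with the same denominator but with $\Delta(R'\setminus R_{i+1})$ in the numerator. The box after the last one is empty, with $Z=0$. The $Z_i'$ are independent and satisfy $Z_i'\le Z(R_i)+Z(R_{i+1})$. Also,

$$Z(R_i)\le\sum_{l\ge i}2^{(1+i-l)/2}Z_l'.$$

It follows that $E\exp(c\sum_iZ(R_i))\le n^C$. By Markov's inequality and a union bound, $\sum_iZ(R_i)=O(\log n)$ for all nests and signs, except with probability $n^{-\Gamma-1}$.

Call a frame *wild* if $\max_\pm Z(Q^\pm)>K_0$. We can therefore choose $K_0$ so that every nest has at most $\beta\delta\log n$ wild frames.

*Step 3: large fluctuations occur near most locations.* Let $\xi$ lie in the $j$-th side of $Q$, with $|\xi-z_j|\ge2\beta w$. For $h<\beta$, consider the strip of $Q$ that starts at $\xi$ and extends a distance $hw$ toward $z_j$. Call it *$K$-biased* if, for both signs,

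$$\pm\Delta(R)\ge K\sqrt{Nh|Q^\pm|}$$

for every box $R$ that lies in its $\pm$ half and fills at least a fraction $\nu'/2$ of that half.

We claim that, for any $K$, there is a finite set of arbitrarily small widths $h$ such that one of these strips is $K$-biased with probability arbitrarily close to 1. The set does not depend on $Q$, $\xi$ or large $n$.

To see this, take a geometric sequence of widths with ratio at most $\nu'/4$, and remove from each strip the next smaller one. The remainders are disjoint. By the central limit theorem, with probability bounded below, the two halves of a remainder have counts between $K'$ and $2K'$ standard deviations from their means, in the required directions. Given these counts, Kiefer's inequality bounds the remaining discrepancy by a constant number of standard deviations, again with probability bounded below.

If $K'$ is large, the remainder then contributes the required inequality with $K+1$ in place of $K$. Take enough widths that this occurs for at least one of them with probability close to 1. Then take the ratio so small that, by the moment bound on $Z$, each removed strip contributes at most $\sqrt{Nh|Q^\pm|}$ with probability close to 1. This proves the claim.

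Fix a small $\eta'\le\min(\eta,\nu/2)$ and put $\tau_T=\eta'$. For $l=T,\dots,1$, choose $K_l$ such that

$$K_l\sqrt{\nu'}-\frac{K_0}{\sqrt{\nu'}}>\frac{5K_0}{\sqrt{\eta'\nu'\tau_l}}.\tag{7}$$

Then choose a set $\mathcal H_l\subset(0,\min(\beta,\nu'/2))$ from the claim for $K_l$. Then choose $\tau_{l-1}\le\tau_l$ with $2T\tau_{l-1}\le\min\mathcal H_l$. We take $1/\tau_0$ to be an integer.

Divide the $j$-th side of $Q$ by a grid of mesh $\tau_0w$. A grid point at distance at least $2\beta w$ from $z_j$ is *good* if, for each $l$, one of its strips with $h\in\mathcal H_l$ is $K_l$-biased. Call $Q$ *poor* if more than $\beta/\tau_0$ grid points at that distance or more are not good. By the claim and Markov's inequality, the choices above can make $P(Q\text{ is poor})\le\beta'$, for any prescribed $\beta'>0$.

Poorness depends only on points with $|x_j-z_j|\ge\beta w$. These events are thus independent for frames whose levels differ by at least $g=1+\lceil\log_2(1/\beta)\rceil$. The probability that some nest has more than $\beta\delta\log n$ poor frames is at most $n^C(\beta')^{\beta\delta\log n/g}$. This is at most $n^{-\Gamma-1}$ for small $\beta'$.

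*Step 4: a good cut restores regularity.* Suppose a multinomial cut on $j$ is made at a node $A_0$ whose frame $Q$ is not wild. Its *anchor* $\xi$ is the nearest grid point on the side of the cut away from $z_j$. Suppose that $\xi$ is good. Let $A_1,\dots,A_{T'}$ be the following live nodes, up to the node of the next multinomial cut on $j$. Assume that $T'\le T$ and $|A_{T'}^\pm|\ge\nu|A_0^\pm|$. We show that $j$ is regular at $A_{T'}$.

For a noise cut at position $y$ in a node $A$, with left part $L$, put

$$\zeta^\pm=\frac{\Delta(L^\pm)-y\Delta(A^\pm)}{\sqrt{N^\pm}},\qquad S=\frac{|\sqrt\rho\,\zeta^+-\sqrt{1-\rho}\,\zeta^-|}{\sqrt{F(1-F)}}.$$

By (6), the scores at $A$ are proportional to $S^2$. By (4), $F=y+o(1)$ and $N^\pm=(1+o(1))N|A^\pm|$. Since $|A_l^\pm|\ge\nu'|Q^\pm|$, every noise cut of $A_l$ with position in $[\tau_l,1-\tau_l]$ has

$$S\le4K_0/\sqrt{\nu'\tau_l}+o(1).\tag{8}$$

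By symmetry assume $\xi<z_j$. We show inductively that the left $j$-face of $A_l$ lies in $[\xi,\xi+l\tau_{l-1}w]$. This is true for $l=1$.

Given the statement for $l$, take a $K_l$-biased strip with $h\in\mathcal H_l$ and cut $A_l$ at $\xi+hw$. The position of this cut lies in $[h/2,h/\nu']$. Its left part fills at least a fraction $\nu'/2$ of each half of the strip. Therefore

$$S\ge K_l\sqrt{\nu'}-K_0/\sqrt{\nu'}-o(1).$$

By (7), the best score of $j$ exceeds all the scores covered by (8) by a factor greater than $1/\eta'$. A greedy cut on $j$ must then have position outside $[\tau_l,1-\tau_l]$. The path enters the larger child because $\tau_l<\nu$, so the face moves by at most $\tau_lw$. Cuts on other features do not move it. This completes the induction.

At $A_{T'}$, the same comparison gives the first regularity condition. It also shows that the softmax weights on $j$ lie in $[1,e^{B_2\eta'}]$ at positions in $[\eta',1-\eta']$. All other weights lie in $[1,e^{B_2}]$. This gives the second condition when $\eta'$ is small in terms of $\eta$ and $B_2$.

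*Step 5: counting.* Consider consecutive multinomial cuts on $j$. By Step 4, the second can be irregular only in one of four cases.

1. They are more than $T$ steps apart. This happens at most $\delta\log n$ times.
2. One half of the node shrinks to less than a fraction $\nu$ of its volume between them. This happens at most $2\log n/\log(1/\nu)=\delta\log n$ times.
3. The first has position outside $[\beta,1-\beta]$, or its frame is not poor but its anchor is not good. Given a typical sample and the past, this has probability at most $C\beta$, with $C$ depending only on $B_2$. More than $\delta\log n$ occurrences have probability at most $2^{1+C_0\log n}(C\beta)^{\delta\log n}$, which is $O(n^{-\Gamma})$ for small $\beta$.
4. The first has position in $[\beta,1-\beta]$ and a wild or poor frame. Each such cut shortens the $j$-th side by at least a fraction $\beta$, so there are at most $2/\beta$ per level. Steps 2 and 3 bound their total by $4\delta\log n$.

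Adding these bounds and the first cut on $j$ proves the lemma. □

### The proof of Lemma 3.4

Say that a tree is *$u$-flat at $z$* if its prediction is constant on $[1/2-u,1/2+u]\times\{z\}$. It then has error at least $1/2$ on half of that segment. Let $f(u)$ be the probability of this event for uniform $z$. The trees are independent and identically distributed given $D_n$. Jensen's inequality, over the data and the slab $|x_1-1/2|\le u$, gives

$$e_r^-\ge2u\,(f(u)/2)^r.\tag{9}$$

We work with the fully grown tree. The flatness established below survives pruning, so it covers both stopping rules and every $k_n$.

With probability bounded below, the sample has a first coordinate in $(1/2-1/n,1/2)$ and none in $(1/2,1/2+3/n)$, and the root makes the perfect split. Thus $f(1/n)\ge c$, which settles the case $\chi_r=1$.

Otherwise take $\chi\in(\chi_r,1)$, with $\theta,s$ as in (3). Choose positive $\omega'<\gamma+2\alpha/(2-\theta)$, $\lambda<\Lambda(s)$ and $\delta\le1$ such that $\omega'+\sigma\lambda e^{-C_1\delta}>1$. Then choose $T$ such that

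$$\sigma\lambda e^{-C_1\delta}\sum_{i=0}^T(\omega')^i>1.\tag{10}$$

*Returning to balance.* Call $(a,b)$ balanced if $|\log(a/b)|<\delta$. Suppose the chain is unbalanced with $a<b$. Its first cut in $(-a,ae^\delta)$ falls in $(a,ae^\delta)$ with probability at least some $c_\delta>0$. It then becomes balanced without changing its minimum. Hence

$$\sum_{J\ge j}E[\mu_J^s;\ \text{balanced at }J]\ge c_\delta E\mu_j^s.$$

Since $\lambda<\Lambda(s)\le1$, some $J\ge1$ satisfies $E[\mu_J^s;\text{ balanced}]>2\lambda^J$. Write $\bar\mu=\sqrt{ab}$. By symmetry and monotone convergence, for all small $\nu$ and either sign,

$$E\big[\bar\mu_J^s;\ 0<\pm\log(a_J/b_J)<\delta,\ \nu<\bar\mu_J<1-\nu\big]>\lambda^J.\tag{11}$$

From any balanced state, apply the same event to the factors by which $a$ and $b$ change, choosing the sign opposite to the current imbalance. The final state is again balanced. By (P), the expectation is at least $(\lambda e^{-C_1\delta})^J$.

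*Weighted blocks.* Fix a typical sample and follow the path of a uniform $z$. Given the nodes so far, $z$ is uniform on $V$. If a noise cut multiplies $v$ by $W$, give it weight $W^{-\theta}\mathcal I(W\ge\nu)$. Double this weight if the cut is irregular.

Before doubling, a cut at position $y$ has mean weight

$$y^{1-\theta}\mathcal I(y\ge\nu)+(1-y)^{1-\theta}\mathcal I(1-y\ge\nu)\ge1-\nu.$$

For a multinomial cut on a regular feature, the average of this quantity is at least $2/(2-\theta)-O(\nu+\eta)$. Doubling gives the same bound for an irregular cut. So for small $\nu,\eta$, noise cuts contribute total expected weight at least $\omega'$ at every live node.

A *block* runs through the next $J$ multinomial cuts on feature 1. It succeeds if:

- it contains no greedy cut on feature 1;
- each of the $J$ cuts is preceded by at most $T$ consecutive noise cuts, all with $W\ge\nu$;
- the $J$ cuts satisfy the event in (11), with the sign chosen as above.

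A successful block has weight equal to the product of its noise weights times $(\bar\mu_{\rm end}/\bar\mu_{\rm start})^s$. Other blocks have weight zero.

Run blocks until one fails or $nv\bar\mu\le n^{2\varepsilon}$. A successful block multiplies $v\bar\mu$ by a factor between a positive constant and $1-\nu$. Thus successful blocks contain only live nodes, and there are $O(\log n)$ steps.

Noise cuts do not change $(a,b)$. Summing over step types and records, Lemma 3.2 and (10) show that each block has conditional mean weight at least 1 for large $n$. The product of the block weights therefore has mean at least 1.

This product is at most $n^C$. By Lemma 3.3, paths with more than $\varepsilon\log n$ irregular cuts contribute $o(1)$ to its unconditional mean. Let $\mathcal S$ be the event that all blocks succeed. Then

$$E[v^{-\theta}\bar\mu^s;\mathcal S]\ge cn^{-\varepsilon}.$$

On $\mathcal S$ we have $v\bar\mu\ge1/n$ and $\mu\ge\bar\mu/2$. In particular, $v^{-\theta}\bar\mu^s\le n^\theta\bar\mu^{1/r}$. There are $O(\log n)$ dyadic ranges for $\bar\mu$, so some $u$ satisfies

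$$u^{1/r}P(\mathcal S,\ \mu\ge u)\ge n^{-\theta-2\varepsilon}.$$

*Reaching a leaf.* The final node has $O(n^{2\varepsilon})$ points. At every further step, with probability bounded below, a multinomial cut on feature 2 leaves at most two thirds of the points in each child. With probability at least $n^{-C\varepsilon}$, where $C$ is independent of $\varepsilon$, the path therefore reaches a leaf without changing $a$ or $b$. The tree is then $u$-flat at $z$.

By (9), $e_r^-\ge n^{-\chi-C\varepsilon}$. Let $\varepsilon\to0$ and $\chi\downarrow\chi_r$. □

### The proof of Lemma 3.5

Take $0<\chi<\chi_r$, with $\theta,s$ as in (3), and put $\omega=\gamma+2\alpha/(2-\theta)$. Choose $\omega'>\omega$ and $\lambda>\Lambda(s)$ with $\omega'+\sigma\lambda<1$.

Let $\pi(x)$ be the probability of nonzero error at $x$, given one tree's sample. Jensen's inequality gives $e_r^+\le E\int\pi^r$. We may assume that the sample is typical.

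*Step 1: errors assigned to one node.* Let $\mathcal E(A)$ be the set of points with nonzero error whose last live node is $A$. We claim that

$$|\mathcal E(A)|\le n^{2\varepsilon-1}.\tag{12}$$

A child of $A$ lying on one side of the boundary makes no errors. Consider a child that meets the boundary but is not live, say with $nva<n^\varepsilon$. Its left half has volume less than $n^{\varepsilon-1}$ and contains at most $2n^\varepsilon$ sample points.

A point $x$ in its right half has nonzero error only if it shares a leaf with one of these sample points, say $x'$. By (4) and $k_n=n^{o(1)}$, this implies $\prod_i|x_i-x_i'|\le n^{\varepsilon/2-1}$. For each $x'$, such points have volume $O(n^{\varepsilon/2-1}\log^{D-1}n)$. This proves (12).

A path is live at depth $t$ with probability at most $(1-\kappa)^t$. Together with Lemma 3.3, this lets us discard, at cost $O(n^{-2})$, errors assigned to nodes deeper than $C_0\log n$ or preceded by more than $\delta\log n$ irregular cuts. Here $C_0$ is large and $\delta$ is arbitrarily small.

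Let $\pi_t$ be the remaining contribution to $\pi$ from depth $t$. It suffices to prove $\int\pi_t^r\le Cn^{3\varepsilon-\chi}$, uniformly in $t\le C_0\log n$.

*Step 2: two weights.* Let $\Pi_t(z)$ be the product of the $2(D-1)$ distances from $z$ to the faces of $V$ at depth $t$. A noise cut multiplies this product by a factor $U\in(0,1]$. For a small $\nu>0$, assign factors as follows.

| Noise cut | $g$ | $\tilde g$ |
|---|---|---|
| Greedy, not central | $1$ | $U^{-\chi/2}$ |
| Greedy, central | $4^\theta$ | $g^{1-r}U^{-\chi/2}$ |
| Multinomial, on a regular feature | $\max(U,\nu)^{-\theta/2}$ | $g^{1-r}U^{-\chi/2}$ |
| Irregular | $\nu$ | $\nu U^{-\chi/2}$ |

On live paths define

$$G_t(z)=\mu^s\prod g,\qquad H_t(z)=\mu^s\,\Pi_0(z)^{-\chi/2}\prod\tilde g,$$

where $\mu$ is taken at depth $t$. On other paths set both to zero. If there have been $i$ irregular cuts, then

$$G_t^{r-1}H_t=\nu^{ri}\mu^{1-\chi}\Pi_t^{-\chi/2}.\tag{13}$$

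On each live node, $H_t$ is a product of functions of single coordinates. On a side $[l,l']$, the corresponding function $\psi$ satisfies

$$-\frac{\chi/2}{z-l}\le(\log\psi)'(z)\le\frac{\chi/2}{l'-z}.\tag{14}$$

This holds at the root. After a cut at $\xi$, the right child has $U=(z-\xi)/(z-l)$. Since $d\log\tilde g/d\log U\in[-\chi/2,0]$, inequality (14) holds there with $\xi$ in place of $l$. The left child is symmetric.

Rescale the side to $[0,1]$ and normalize $\int\psi=1$. By (14), $\psi(z)(z(1-z))^{\chi/2}\le\inf\psi\le1$. Multiplying over coordinates gives

$$H_t(z)\Pi_t(z)^{\chi/2}\le v^{\chi-1}\int_VH_t.\tag{15}$$

Also, $\psi(z)\sqrt z$ is nondecreasing and $\psi(z)\sqrt{1-z}$ is nonincreasing. An end interval of length $y$ therefore has $\psi$-mass at most $\sqrt y$. For a cut at position $y$, Chebyshev's integral inequality gives

$$\int_y^1\psi(z)\sqrt{\frac z{z-y}}\,dz\le\frac2{\sqrt{1-y}}\int_y^1\psi\le2.$$

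Adding the other side, we obtain for every cut

$$\int\psi\,U^{-1/2}\le4.\tag{16}$$

*Step 3: the mean factor of one cut.* We bound the mean of $g$ for each fixed $z$, and the mean of $\int\psi\tilde g$.

- For a central greedy cut, both are at most $4^\theta$, because (16) gives $\int\psi U^{-\chi/2}\le4^\chi$.
- For any other greedy cut, $U\ge1-\sqrt\eta$ outside a set of $\psi$-mass at most $2\eta^{1/4}$. Hölder's inequality and (16) bound both by a quantity tending to 1 as $\eta\to0$.
- For a multinomial cut on a regular feature, $P(U\le y)\le y+2\eta$ for every $z$. Hence $Eg\le2/(2-\theta)+2\eta/\sqrt\nu$. Since $\tilde g\le g+\nu^{(1-\chi)/2}U^{-1/2}$, the second mean exceeds this bound by at most $4\nu^{(1-\chi)/2}$.
- For an irregular cut, both are at most $4\nu$.

Let $f$ be the fraction of noise features that are irregular at the node. A central greedy cut requires all sampled features to be irregular, so it has probability at most $\gamma f$. An irregular cut has probability $\alpha f+o(1)$. Up to an error made arbitrarily small by choosing $\nu$ and then $\eta$, noise cuts contribute at most

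$$\omega+f\Big(\gamma(4^\theta-1)-\frac{2\alpha}{2-\theta}\Big).\tag{17}$$

The bracket is nonpositive because $\gamma(4^\theta-1)\le3\gamma\theta\le\alpha$. We may thus bound both contributions by $\omega'$.

*Step 4: summation.* Sum over the times and records of the multinomial cuts on feature 1. Lemma 3.2 and the bound $E\mu_j^s\le C\lambda^j$ show that both $\sup_zEG_t(z)$ and $E\int H_t$ are at most

$$C\sum_{j=0}^t\binom tj(\omega')^{t-j}\big((1+o(1))\sigma\lambda\big)^j\le C.$$

Choose $\delta$ so that $\nu^{-r\delta\log n}\le n^\varepsilon$. Write $x=(x_1,z)$. Hölder's inequality gives

$$\pi_t(x)^r\le(EG_t(z))^{r-1}\,E\sum_AG_t(z)^{1-r}\,\mathcal I(x\in\mathcal E(A)),$$

where the sum runs over the retained live nodes of depth $t$. By (13), (15) and $v\mu\ge1/n$, on each such node

$$G_t^{1-r}\le n^{\varepsilon+1-\chi}\int_VH_t.$$

Integrating over $x$ and using (12) gives $\int\pi_t^r\le Cn^{3\varepsilon-\chi}$. Let $\varepsilon\to0$ and $\chi\uparrow\chi_r$. □

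### The proof of Theorem 3.1

The vote can be wrong only if at least $r$ trees are wrong. If $r$ given trees are wrong, the vote is wrong with probability at least $1/2$. Hence

$$\tfrac12e_r^-\le EL_n\le\binom Mr e_r^+.$$

Apply Lemmas 3.4 and 3.5. Lemma 3.1 gives $\chi_r/r\le2(\kappa+\sigma)/\alpha$, so $6\gamma(\kappa+\sigma)\le\alpha^2$ suffices for all $r$. This holds for large $D$, because $\kappa,\sigma\to0$ and $\alpha\to1-p$. The final equivalence follows from Lemma 3.1. □

### The proof of Lemma 4.1

The proof of Lemma 3.1 is unchanged. Let $m$ be the MSE of a live node. The perfect split has score $m$.

Consider a noise candidate at position $y$. If $\min(y,1-y)\ge n^{-\varepsilon/2}$, then by (4) both children have the class odds of the parent up to a factor $1+o(1)$. The score is therefore $-m+o(m)$. For all other positions, the larger child has MSE $m+o(m)$, so the score is at most $o(m)$. A candidate that separates one point has score of absolute value $o(m)$.

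Thus each noise feature has best score $o(m)$, which gives Lemma 3.2(a). The best candidate lies within relative distance $n^{-\varepsilon/2}$ of an end. Away from those ends, the rescaled scores differ from one another by $o(1)$. Every noise feature is therefore regular.

A cut on feature 1 leaves one child pure. By (4), the other has MSE $a'b'/(a'+b')^2+o(1)$. Over all candidates this MSE has minimum 0 and maximum $1/4-o(1)$. The rescaled score is consequently (5) plus $o(1)$, and the proof of Lemma 3.2(b) applies. □

### The proof of Theorem 4.1

By Lemma 4.1, the proofs of Lemmas 3.4 and 3.5 apply with no irregular cuts. In (17) we have $f=0$, so no condition on the parameters is needed. If $p=1$, then $\chi_r=1$, and the lower bound uses only the argument at the root. Hence $e_r^\pm=n^{-\chi_r+o(1)}$.

Let $\ell_i$ be the absolute error of tree $i$ at the test point. All predictions lie in $[0,1]$ and $Y\in\{0,1\}$, so all errors have the same sign. The mean squared error is

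$$\frac1ME\ell_1^2+\Big(1-\frac1M\Big)E\ell_1\ell_2.$$

The first expectation lies between $e_1^-/4$ and $e_1^+$, and the second between $e_2^-/4$ and $e_2^+$. This proves the formula for $M\ge2$. It also holds for $M=1$, since $e_2^+\le e_1^+$ gives $\chi_2\ge\chi_1$. The remaining statements follow from Lemma 3.1. □
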